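\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\CBO}{CB\textsuperscript{2}O}

\title{Implicit Class Balancing in Federated Learning Through the Personalized Robustness Criterion of Fed\CBO}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The Fed\CBO{} algorithm of Garc\'ia Trillos, Akash, Li, Riedl and Zhu defends against label flipping by weighting each received model according to its largest class-wise loss increase over the receiver's own model. Every Pareto optimal model is optimal for its own criterion, so the existing theory does not say which model is being trained. We identify this model at large inverse temperature, with small additive noise and small gradient steps. Although the criterion is a maximum over the $C$ classes, it selects the minimizer of the unweighted \emph{mean} of the class losses. Under an arbitrary attack, with any fraction $w_b>0$ of benign agents, these agents still approach the Pareto set, and the class weights $p_1,\dots,p_C$ for which their models are optimal satisfy $\prod_c(Cp_c)\ge w_b$ in geometric mean. The estimates hold on all time horizons, in the mean-field regime and for a number of agents polynomial in the inverse temperature. For strongly convex losses and a malicious minority, the limiting mean squared error is at most of the order of the malicious fraction. We construct an attack that attains this order however large the inverse temperature is.
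\end{abstract}

\tableofcontents

\section{Introduction}

In decentralized federated learning, agents alternate between training on private data and averaging models received from others. Some senders may be malicious. A model poisoned by label flipping is hard to recognize, because it can fail on one class and still have a small average loss $L$.

Garc\'ia Trillos, Akash, Li, Riedl and Zhu~\cite{source} therefore add a robustness criterion $G$, and average the models of small loss with weights $e^{-\alpha G}$, as in consensus-based bi-level optimization (\CBO)~\cite{cb2o}. For a fixed function $G$, they prove that the benign agents reach the minimizer of $G$ over $\arg\min L$ in mean-field law. Any malicious fraction $w_m=1-w_b<1$ is compensated by adjusting a quantile parameter and increasing $\alpha$ by a term logarithmic in $w_m/w_b$ \cite[Theorem~2.2]{source}.

\paragraph{The Personalized Robustness Criterion.}
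The experiments of \cite{source} use a criterion of a different kind. With $L_1,\dots,L_C:\R^d\to\R$ denoting the losses of $C\ge2$ classes, an agent holding the model $x$ scores a received model $y$ by
\begin{equation}\label{eq:G}
G(y;x):=\max_{c\in[C]}\big(L_c(y)-L_c(x)\big).
\end{equation}
Its analysis is left open in \cite[Remark~3.6]{source}, and it is not even clear what the target should be. If $x$ is Pareto optimal for the class losses, then $\min_yG(y;x)=G(x;x)=0$. The Laplace principle thus predicts that the agent stays at $x$, even if $x$ gives up one class entirely. Nor can the target be the minimizer of the worst class loss $\max_cL_c$, since \eqref{eq:G} is unchanged when a constant is added to a single $L_c$.

\paragraph{The Personalized Dynamics in the Presence of Attacks.}
Given a distribution $\varrho$ of published models, the consensus point of an agent at $x$ is
\begin{equation}\label{eq:m}
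m(x;\varrho):=\int y\,\pi_x^\varrho(dy),\qquad
\pi_x^\varrho(dy)\propto\exp\big(-\kappa L(y)-\alpha G(y;x)\big)\,\varrho(dy),
\end{equation}
with $\alpha>0$ and $\kappa\ge0$. The benign agents $i\in[N_b]$ start in a ball $B_R$ and perform, in round $n$, a local update and an aggregation,
\begin{subequations}\label{eq:dyn}
\begin{align}
X_n^i&=\theta_n^i-\eta\nabla L(\theta_n^i)+\sigma A(\theta_n^i)\zeta_n^i,\label{eq:local}\\
\theta_{n+1}^i&=\Pi_R\big((1-\lambda)X_n^i+\lambda\,m(X_n^i;\rho_n)\big),\qquad
\rho_n=w_b\rho_n^b+w_m\rho_n^m.\label{eq:agg}
\end{align}
\end{subequations}
Here $\lambda\in(0,1]$, $\eta\ge0$, $\sigma>0$, and $\Pi_R$ is the projection onto $B_R$. The $\zeta_n^i$ are independent standard Gaussian vectors, and $A$ is any measurable matrix field with singular values in $[1,\bar A]$. The measure $\rho_n^b$ is the empirical measure of the $X_n^i$.

An \emph{attack} is any sequence of random probability measures $\rho_n^m$ that does not anticipate future noise. Formally, there is a filtration $(\mathcal F_n)$ such that the $\theta_0^i$ are $\mathcal F_0$-measurable, $(\zeta_n^i)_i$ is independent of $\mathcal F_n$, and $(\zeta_n^i)_i$ and $\rho_n^m$ are $\mathcal F_{n+1}$-measurable. The attackers may thus collude and inspect all benign models of the current round before publishing theirs. We write $\theta_n$ for the model of a uniformly chosen benign agent. By $N_b=\infty$ we mean the mean-field dynamics, where $\rho_n^b=\mathrm{Law}(X_n)$ and the $\rho_n^m$ are arbitrary deterministic measures.

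\begin{remark}[Relation to the Fed\CBO{} algorithm]
System \eqref{eq:dyn} idealizes \cite[Algorithms~1 and~2]{source}. As in the theory of \cite{source}, all benign agents share the same losses and see the same measure $\rho_n$. Local training is a gradient step with Gaussian noise. The random selection of models, whose likelihood in \cite{source} is a moving average of $e^{-\kappa L}$, is replaced by the factor $e^{-\kappa L}$ in \eqref{eq:m}. We also clip the norm of the model. The criterion \eqref{eq:G} is kept exactly, with the agent's own moving model as reference.
\end{remark}

For these dynamics we ask:
\begin{center}
\emph{``Which trade-off between the classes does the personalized criterion select,\\ and how far can malicious agents shift it?''}
\end{center}

\subsection{Contributions}
We show that the criterion has a hidden objective, the \emph{balanced risk} $\frac1C\sum_cL_c$ (plus $\frac\kappa\alpha L$ if $\kappa>0$). Without attackers, the agents converge to its minimizer, whatever the noise covariance is. The force responsible is of order $1/\alpha$, which is why the Laplace principle misses it.

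With attackers, two things happen (Theorem~\ref{thm:main} and Corollary~\ref{cor:limit}). First, the benign agents approach the Pareto set for every $w_m<1$. Second, the weights $p_c$ for which their models minimize $\sum_cp_cL_c$ obey, in the limit,
\begin{equation}\label{eq:law}
\E\log\prod_{c=1}^C(Cp_c)\ \ge\ \log w_b .
\end{equation}
No problem-dependent constant appears in \eqref{eq:law}. For $w_b=1$ it forces uniform weights, and for $w_b>0$ it prevents even a malicious majority from driving the weight of a class to zero. The nondegeneracy condition we need holds automatically for softmax classifiers with a trainable output bias.

For strongly convex losses and $w_m\le1/2$, the limiting mean squared distance to the balanced minimizer is $O(w_m)$. Theorem~\ref{thm:attack} shows that this order is attained. Hence, unlike for a fixed criterion, increasing $\alpha$ does not remove the influence of the attackers in this regime.

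\subsection{Related Works}
\paragraph{Consensus-Based Optimization.}
The global convergence theory \cite{fkr} of consensus-based optimization \cite{pttm} was extended to bi-level problems in \cite{cb2o} and to malicious agents in \cite{source}. Finite-particle guarantees for a smoothed \CBO{} without attackers are given in \cite{chao}. These results concern a fixed objective and end at a hitting time. Attack-free results for all times are obtained with additive noise in \cite{bdp,fhkm}, and clipping is used as in \eqref{eq:agg}, though on the consensus point, in \cite{bdp}.

Agent-dependent consensus points appear in the polarized dynamics of \cite{brw}, whose convergence is proved there for a Gaussian kernel and strongly convex objectives in the zero-temperature limit. We observe in Section~\ref{sec:kernel} that \eqref{eq:m} is a polarized consensus point. Its kernel, however, has width $1/\alpha$, acts on vectors of class losses, and is not symmetric for $C\ge3$. We are not aware of an earlier convergence result for \eqref{eq:m}, with or without attackers.

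\paragraph{Multi-Objective Optimization.}
The function $-\min_yG(y;x)$ is a known merit function for Pareto optimality \cite{tfy}, and the vector $-g$ used below is the steepest common descent direction of \cite{fs}. Neither distinguishes between Pareto optimal points. Multi-objective consensus methods \cite{bhp} assign different scalarizations to the particles in order to cover the Pareto front. In multi-objective simulated annealing \cite{serafini,vch}, acceptance rules that add the increments of the objectives are reversible for the Gibbs measure of their sum, so a preference for the sum is built in. Criterion \eqref{eq:G} contains no sum, and our argument uses no reversibility.

\paragraph{Entropy Methods.}
Proposition~\ref{prop:entropy} is a version of the Shannon lower bound of rate-distortion theory \cite{shannon}, written in exponential form as in the fluctuation identity of \cite{su}. For finitely many agents we truncate a likelihood ratio, as is done for importance sampling in \cite{cd}. The sawtooth in Section~\ref{sec:attack} is borrowed from Brownian ratchets \cite{reimann}.

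\subsection{Organization}
Section~\ref{sec:main} states Theorem~\ref{thm:main} and proves it in Sections~\ref{sec:kernel}--\ref{sec:proof}. Section~\ref{sec:attack} constructs the matching attack, and Section~\ref{sec:concl} concludes.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $B_R$ for the closed ball of radius $R$ around the origin, and $[C]=\{1,\dots,C\}$. The probability simplex in $\R^C$ is $\Delta_C$, and $\one=(1,\dots,1)$. The hyperplane $V:=\one^\perp\subset\R^C$ carries its Lebesgue measure. The function $h(v):=\max_cv_c$ is subadditive, $1$-Lipschitz, and nonnegative on $V$. The letter $K$ denotes constants that may change from line to line. They never depend on $\alpha,\sigma,\eta,\lambda,N_b,w_b,n$, the initialization, or the attack.

\section{Implicit Class Balancing and Its Robustness Against Attacks}\label{sec:main}

Fix the ratio $\chi:=\kappa/\alpha\ge0$ and set
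\[
\ell_c:=L_c+\chi L,\qquad \Phi:=\frac1C\sum_{c=1}^C\ell_c .
\]
The reader may think of $\chi=0$, for which $\Phi$ is the balanced risk.

\begin{assumption}\label{asm}
We consider losses and a radius $R$ such that
\begin{enumerate}[label=A\arabic*,leftmargin=35pt]
\item\label{A1} $L_1,\dots,L_C,L\in\mathcal C^2(\R^d)$, with second derivatives of at most polynomial growth,
\item\label{A2} $\Phi(\theta)\to\infty$ as $|\theta|\to\infty$, and $\Phi(\theta)\ge\Phi(0)$ for $|\theta|\ge R$,
\item\label{A3} $\nabla L_1(\theta),\dots,\nabla L_C(\theta)$ are affinely independent for every $\theta\in B_R$,
\item\label{A4} $\Phi$ is convex.
\end{enumerate}
\end{assumption}

\begin{remark}[Softmax classifiers]
Let $L_c$ be the mean cross-entropy on a finite sample of class $c$, plus a regularizer common to all classes, and let $\theta$ include a bias $\beta\in\R^C$ added to the logits. Then \ref{A3} always holds. Indeed, up to the regularizer, $\partial L_c/\partial\beta_j=M_{cj}-\delta_{cj}$, where $M_{cj}>0$ is the mean probability assigned to label $j$ on class $c$. If $\sum_ca_c=0$ and $\sum_ca_c\nabla L_c=0$, then $a^\top M=a^\top$. As $M$ is a positive stochastic matrix, $a$ is a multiple of a positive vector by the Perron--Frobenius theorem, so $a=0$.

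With weight decay on all parameters, $L$ a convex combination of the $L_c$, and $R$ large, networks with $\tanh$ or softplus activations therefore satisfy \ref{A1}--\ref{A3}. For multinomial logistic regression, $\Phi$ is in addition strongly convex.
\end{remark}

For $\theta\in B_R$ define the \emph{implicit class weights} and the \emph{Pareto residual} by
\begin{equation}\label{eq:pg}
p(\theta):=\operatorname*{arg\,min}_{p\in\Delta_C}\Big|\sum_cp_c\nabla\ell_c(\theta)\Big|,\qquad
g(\theta):=\sum_cp_c(\theta)\nabla\ell_c(\theta).
\end{equation}
By \ref{A3} the minimizer is unique, so $p$ and $g$ are continuous. If $g(\theta)=0$ and the $\ell_c$ are convex, then $\theta$ is a model that one would obtain by training with class weights $p(\theta)$. We measure the imbalance of $p\in\Delta_C$ by
\[
\Psi(p):=\sum_{c=1}^C\log\frac1{Cp_c}\ \ge0,
\]
which vanishes only at $\one/C$ and is infinite if some class has weight zero. We also write $p^\delta:=(1-\delta)p+\delta\one/C$.

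\begin{theorem}[Implicit class balancing in the presence of attacks]\label{thm:main}
Let Assumption~\ref{asm} hold and fix $\delta\in(0,1)$. There are $\eps_0>0$ and $K<\infty$, depending only on the losses and on $d,C,R,\bar A,\chi,\delta$, with the following property. Suppose that
\begin{equation}\label{eq:eps}
\eps:=\frac1{\alpha^2\sigma^2}+\frac{\alpha(\sigma^2+\eta)}{\lambda}\le\eps_0,
\end{equation}
and that either $N_b=\infty$, or $N_b\ge\alpha^{2C+10}$ and $\alpha\sigma\ge\log\alpha$. Then for every $w_b\in(0,1]$, every attack, every initialization in $B_R$ and every $n\ge1$,
\begin{align}
\frac1n\sum_{j=0}^{n-1}\E|g(\theta_j)|&\le\frac K{\alpha\sigma}\Big(1+\log\frac1{w_b}+\frac{\alpha}{\lambda n}\Big),\label{eq:pareto}\\
\frac1n\sum_{j=0}^{n-1}\E\,\Psi\big(p^\delta(\theta_j)\big)&\le\log\frac1{w_b}+K\Big(\eps+\frac{\alpha}{\lambda n}\Big).\label{eq:weights}
\end{align}
If $\Phi$ is strongly convex with minimizer $\theta_{\mathrm{bal}}$, then also
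\begin{equation}\label{eq:mse}
\E|\theta_n-\theta_{\mathrm{bal}}|^2\le K\Big(e^{-\lambda n/(K\alpha)}+\log\frac1{w_b}+\eps\Big).
\end{equation}
\end{theorem}

For fixed $\lambda$, condition \eqref{eq:eps} asks for $\alpha^{-1}\ll\sigma\ll\alpha^{-1/2}$ and $\eta\ll\alpha^{-1}$. The choice $\sigma=\alpha^{-3/4}$, $\eta\le\alpha^{-3/2}$ gives $\eps=O(\alpha^{-1/2})$ and the precise form of \eqref{eq:law}.

\begin{corollary}\label{cor:limit}
Let Assumption~\ref{asm} hold and fix $\lambda$ and $w_b>0$. Let $\alpha\to\infty$ and $n/\alpha\to\infty$, with $\sigma=\alpha^{-3/4}$, $\eta\le\alpha^{-3/2}$, $N_b\in[\alpha^{2C+10},\infty]$ and arbitrary attacks. Every weak limit point $\nu$ of $\frac1n\sum_{j<n}\mathrm{Law}(\theta_j)$ is concentrated on $\{g=0\}$ and satisfies
\[
\int\log\prod_{c}(Cp_c)\,d\nu\ge\log w_b,\qquad
\int\log(Cp_c)\,d\nu\ge\log\frac{w_b}{e}\quad\text{for each }c\in[C].
\]
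If $w_b=1$, then $\nu$ is concentrated on $\arg\min\Phi$.
\end{corollary}

\begin{proof}
The functions $|g|$ and $\Psi(p^\delta)$ are continuous on $B_R$. Pass to the limit in \eqref{eq:pareto} and \eqref{eq:weights}, and then let $\delta\to0$ by Fatou's lemma. The bound for one class follows from $\prod_{c'\ne c}Cp_{c'}\le(C/(C-1))^{C-1}\le e$. If $w_b=1$, then $\nu$-almost surely $p=\one/C$ and hence $\nabla\Phi=g=0$.
\end{proof}

\begin{remark}[Role of the hypotheses]
Assumption \ref{A3} cannot be dropped. If $\chi=0$, $C=3$ and $L_2=L_3$, the dynamics coincide with those for two classes, and they select the minimizer of $L_1+L_2$ instead of $L_1+2L_2$.

The restriction on $\eta$ reflects that the criterion exerts a weak force. Let $L$ be convex and a convex combination of the $L_c$, and let there be $N$ agents in total. Since an agent's own model has mass at least $1/N$ in $\rho_n$, the Gibbs variational principle gives $L(m(X^i_n;\rho_n))\le L(X_n^i)+\alpha^{-1}\log N$. Aggregation therefore cannot offset gradient steps on $L$ that are much larger than $\lambda\alpha^{-1}\log N$.
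\end{remark}

\begin{remark}[Nonconvex losses]\label{rem:nonconvex}
Suppose that, instead of \eqref{eq:agg}, each agent replaces $X_n^i$ with probability $\lambda$ by a sample from $\pi^{\rho_n}_{X_n^i}$, and resets its model to the origin if the result lies outside $B_R$. Then \eqref{eq:pareto} and \eqref{eq:weights} hold under \ref{A1}--\ref{A3} alone. The only step of their proof that uses \ref{A4} is \eqref{eq:jensen}, which for this variant is immediate from \ref{A2}.
\end{remark}

The proof compares one aggregation step with an entropy. Proposition~\ref{prop:entropy} bounds the change of $\Phi$ by a free energy of the benign agents alone, at the price $\log(1/w_b)$. Proposition~\ref{prop:free} shows that this free energy is negative unless the class weights are nearly uniform.

Throughout, $\eps\le1/3$ and $N_b$ is as in Theorem~\ref{thm:main}. We use without further mention that then
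\[
\alpha\ge9,\qquad \eta\le\alpha^{-1}\le\sigma\le\alpha^{-1/2},\qquad \alpha^{-1}\le(\alpha\sigma)^{-2}\le\eps,\qquad \alpha\sigma^2\le\eps .
\]

\subsection{The Kernel Hidden in the Criterion}\label{sec:kernel}

Let $u:=(\ell_c-\Phi)_{c\in[C]}:\R^d\to V$ be the vector of centered class losses. Then
\begin{equation}\label{eq:H}
H(y;x):=G(y;x)+\chi\big(L(y)-L(x)\big)=\Phi(y)-\Phi(x)+h\big(u(y)-u(x)\big),
\end{equation}
and $\pi_x^\varrho\propto e^{-\alpha H(\cdot\,;x)}\varrho$. Thus \eqref{eq:m} is a Gibbs average for $\Phi$, localized by the kernel $e^{-h}$ in the variable $\alpha u$. It is well defined for every $\varrho$, because $h\ge0$ and a convex coercive function grows at least linearly.

\begin{lemma}\label{lem:kernel}
Let $r\in\Delta_C$ have positive entries, let $E_c$ be independent exponential variables of rates $r_c$, and let $\xi:=(\frac1C\sum_cE_c)\one-E$. With $c_0:=C^{C-1/2}$, the density of $\xi$ on $V$ is
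\begin{equation}\label{eq:kr}
k_r(v)=c_0^{-1}\exp\big(-h(v)+\ip rv-\Psi(r)\big)\le1,
\end{equation}
and $\ip r{\E\xi}\ge0$. The density $k:=k_{\one/C}=e^{-h}/c_0$ has an integrable Fourier transform $\widehat k$.
\end{lemma}

\begin{proof}
Substitute $E=s\one-v$ with $(s,v)\in\R\times V$. The Jacobian is $\sqrt C$, the constraint $E\ge0$ reads $s\ge h(v)$, and the density of $E$ is $(\prod_cr_c)e^{-s+\ip rv}$. Integration over $s$ gives the formula. The bound follows from $\ip rv\le h(v)$ and $\Psi\ge0$. Next, $\ip r{\E\xi}=\frac1C\sum_cr_c^{-1}-C\ge0$ by the inequality between arithmetic and harmonic means.

Finally, $\widehat k(z)=\prod_c(1+\mathrm iCz_c)^{-1}$ for $z\in V$. Up to a constant, $\int_V|\widehat k|$ is the value at $0$ of the $C$-fold convolution of $(1+C^2z^2)^{-1/2}\in L^{C/(C-1)}(\R)$, which is finite by Young's inequality.
\end{proof}

\paragraph{Setting for One Round.}
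We fix a round and drop its index. If $N_b<\infty$, we condition on $\mathcal F_n$. The pairs $\omega_i=(\theta^i,X^i)$ are then independent with laws $P_i$, and we set $P:=\frac1{N_b}\sum_iP_i$ and $\widehat P:=\frac1{N_b}\sum_i\delta_{\omega_i}$. If $N_b=\infty$, we set $P=\widehat P:=\mathrm{Law}(\theta_n,X_n)$. Given $\widehat P$ and $\rho$, draw $\omega=(\theta,X)\sim\widehat P$ and then $Y\sim\pi_X^\rho$. Thus $\omega$ has law $P$, and given $\theta$, the model $X$ has the Gaussian density $\gamma_\theta$ prescribed by \eqref{eq:local}.

Write $Z(x):=\int e^{-\alpha H(y;x)}d\rho(y)$, and define $Z^b$ likewise with $\rho^b$. By Jensen's inequality and \eqref{eq:H},
\[
-\alpha\int H(y;x)\,d\rho^b(y)\le\log Z^b(x)\le\alpha\big(\Phi(x)-\min\Phi\big).
\]
The upper bound also holds for $Z$, and $Z\ge w_bZ^b$. Hence $\log Z(X)$ is integrable, and
\begin{equation}\label{eq:logZ}
\E\big(\log Z^b(X)\big)^2\le K\alpha^2 .
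\end{equation}

By \ref{A3}, the Jacobian $J(\theta):=Du(\theta)$ maps $\R^d$ onto $V$. By compactness, its pseudoinverse $J^+(\theta):V\to\R^d$ is bounded uniformly on $B_R$. We replace $\alpha u$ by its linearization
\[
S(\theta,x):=\alpha u(\theta)+\alpha J(\theta)(x-\theta)\in V .
\]
By \ref{A1}, for $\theta\in B_R$ and $x\in\R^d$,
\begin{equation}\label{eq:taylor}
|\alpha u(x)-S(\theta,x)|+\alpha\big|\Phi(x)-\Phi(\theta)-\ip{\nabla\Phi(\theta)}{x-\theta}\big|\le K\alpha|x-\theta|^2(1+|x-\theta|)^K .
\end{equation}
Since $|X-\theta|\le K\sigma(1+|\zeta|)$, the expectation of the right-hand side at $x=X$ is at most $K\eps$.

Given $\theta$, the vector $S=S(\omega)$ is Gaussian on $V$ with covariance at least $\alpha^2\sigma^2/K$. Its density $\mu$ under $P$ therefore satisfies $0<\mu\le K$. Moreover $\E(1+|S|/\alpha)^C\le K$ and $\dim V=C-1$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:mu}
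\E\,\mu(S)^{-1/2}=\int_V\sqrt\mu\le K\Big(\int_V(1+|v|/\alpha)^{-C}dv\Big)^{1/2}\le K\alpha^{(C-1)/2}.
\end{equation}
In particular, $\E(\log\mu(S))^2\le K\log^2\alpha$.

\subsection{An Entropy Bound Valid for Every Attack}

\begin{proposition}[Entropy bound]\label{prop:entropy}
For every attack,
\[
\alpha\,\E\big[\Phi(Y)-\Phi(X)\big]\le\log\frac1{w_b}+\E\log\frac{c_0\,\mu(S)}{Z^b(X)}+K\eps .
\]
\end{proposition}

\begin{proof}
Let $\tau:=\alpha^{-C-1}$ and
\[
\mathcal E:=\frac{e^{\alpha H(Y;X)}Z(X)\,k(\alpha u(Y)-S)}{\mu(S)+\tau},\qquad
F(v):=\int\frac{k(v-S(\omega))}{\mu(S(\omega))+\tau}\,d\widehat P(\omega).
\]
The factor $e^{\alpha H}Z$ cancels the density of $\pi_X^\rho$ with respect to $\rho$. Hence
\begin{equation}\label{eq:fluct}
\E[\mathcal E\mid\widehat P,\rho]=\int F(\alpha u(y))\,d\rho(y)\le\sup_VF,
\end{equation}
and the right-hand side no longer involves the attack.

For each $v$ we have $\E F(v)=\int k(v-s)\frac{\mu(s)}{\mu(s)+\tau}\,ds\le1$. If $N_b=\infty$, then $F$ is deterministic, so $\sup F\le1$. Otherwise put $M(z):=\int e^{\mathrm i\ip zS}(\mu(S)+\tau)^{-1}d\widehat P$, an average of $N_b$ independent variables bounded by $1/\tau$. Fourier inversion and Lemma~\ref{lem:kernel} give
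\[
\E\sup_V|F-\E F|\le K\int_V|\widehat k(z)|\;\E|M(z)-\E M(z)|\,dz\le\frac K{\tau\sqrt{N_b}}\le\frac K\alpha .
\]
In both cases $\E\log\mathcal E\le\E\mathcal E-1\le K/\alpha$.

On the other hand, \eqref{eq:H}, the Lipschitz property of $h$, and $\log(1+x)\le\sqrt x$ yield
\[
\log\mathcal E\ge\alpha\big(\Phi(Y)-\Phi(X)\big)-|\alpha u(X)-S|-\log\frac{c_0\,\mu(S)}{Z(X)}-\sqrt{\frac\tau{\mu(S)}} .
\]
Take expectations. The second term contributes at most $K\eps$ by \eqref{eq:taylor}, and the last at most $K/\alpha$ by \eqref{eq:mu}. The claim follows from $Z\ge w_bZ^b$.
\end{proof}

\subsection{The Free Energy of the Benign Agents}

\begin{proposition}[Free energy bound]\label{prop:free}
There is a constant $K_0$ such that, for every $t\in[0,\alpha\sigma]$,
\[
\E\log\frac{c_0\,\mu(S)}{Z^b(X)}\le-\E\,\Psi\big(p^\delta(\theta)\big)-(t-K_0)\,\E|g(\theta)|+\frac{t^2}{\alpha^2\sigma^2}+K\eps .
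\]
\end{proposition}

\begin{proof}
We bound $Z^b$ from below by testing it against an explicit coupling.

\medskip\noindent
\textbf{The coupling.}
Draw $\omega'=(\theta',X')\sim P$, with underlying Gaussian vector $\zeta'$. In what follows, $J,J^+,A,p,g,\nabla\Phi$ and $\nabla\ell_c$ are evaluated at $\theta'$. Set $r:=p^\delta$ and $b:=-t\,g/|g|$, with $b:=0$ if $g=0$. Given $\omega'$, draw $\xi\sim k_r$ and put
\[
D:=J^+\xi+b,\qquad X'':=X'+D/\alpha,\qquad\omega'':=(\theta',X'').
\]
Then $S(\omega'')=S(\omega')+\xi+Jb$. Since $r_c\ge\delta/C$, the variable $\xi$ has exponential tails, uniformly in $\theta'$. Finally, given all these variables, draw $\omega=(\theta,X)$ from the conditional law $P(\,\cdot\mid S=S(\omega'))$. Then $\omega\sim P$ and $S(\omega)=S(\omega')$. We write $\Prob_*$ and $\E_*$ for this construction.

For fixed $\theta'$, the map $(X',\xi)\mapsto(X'',S(\omega'))$ is the composition of
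\[
(X',\xi)\mapsto(X'',\xi)\quad\text{and}\quad(X'',\xi)\mapsto\big(X'',S(\theta',X'')-Jb-\xi\big).
\]
It is thus a volume-preserving bijection of $\R^d\times V$. Consequently $(S(\omega'),\omega'')$ has density $k_r(\xi)\gamma_{\theta'}(X')/\gamma_{\theta'}(X'')$ with respect to $dv\otimes P$, and $(\omega,\omega'')$ has density
\begin{equation}\label{eq:q}
q(\omega,\omega'')=\frac{k_r(\xi)}{\mu(S(\omega))}\,\frac{\gamma_{\theta'}(X')}{\gamma_{\theta'}(X'')}
\end{equation}
with respect to $P\otimes P$. Here $\xi$ and $X'$ are recovered from $(S(\omega),\omega'')$ through the bijection. In particular $\int q(\omega,\cdot)\,dP=1$ for $P$-almost every $\omega$. Note also that
\begin{equation}\label{eq:ratio}
\log\frac{\gamma_{\theta'}(X')}{\gamma_{\theta'}(X'')}=\ip{\zeta'}a+\frac{|a|^2}2,\qquad a:=\frac{A^{-1}D}{\alpha\sigma},
\end{equation}
where $\zeta'$ is independent of $a$. Define $\Gamma(\omega,\omega''):=\alpha H(X'';X)+\log q(\omega,\omega'')$.

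\medskip\noindent
\textbf{Cost of the coupling.}
The models $X$ and $X'$ have the same law, and $|X''-\theta'|\le K\sigma(1+|\zeta'|+|\xi|)$. By \eqref{eq:taylor} and the subadditivity of $h$,
\begin{align*}
\alpha\,\E_*[\Phi(X'')-\Phi(X)]&=\alpha\,\E_*[\Phi(X'')-\Phi(X')]\le\E_*\ip{\nabla\Phi}D+K\eps,\\
\E_*h\big(\alpha u(X'')-\alpha u(X)\big)&\le\E_*h(\xi+Jb)+K\eps\le\E_*[h(\xi)+h(Jb)]+K\eps .
\end{align*}
By \eqref{eq:kr}, \eqref{eq:q}, \eqref{eq:ratio} and $\E_*|D|^2\le2t^2+K$,
\[
\E_*\log q\le\E_*\big[-h(\xi)+\ip r\xi-\Psi(r)\big]-\E\log\big(c_0\mu(S)\big)+\frac{t^2}{\alpha^2\sigma^2}+K\eps .
\]
We add the three bounds. The terms $h(\xi)$ cancel, and two groups of terms remain to be estimated.

First, $g$ is the element of least norm in the convex hull of the $\nabla\ell_c$, so $\ip{\nabla\ell_c}g\ge|g|^2$ for all $c$. Hence
\[
\ip{\nabla\Phi}b+h(Jb)=\max_c\ip{\nabla\ell_c}b\le-t|g| .
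\]
Second, $\nabla\Phi=g-J^\top p$ and $r-p=\frac\delta{1-\delta}(\one/C-r)$. With $\bar\xi:=\E_*[\xi\mid\theta']\in V$, Lemma~\ref{lem:kernel} gives
\[
\ip{\nabla\Phi}{J^+\bar\xi}+\ip r{\bar\xi}
=\ip g{J^+\bar\xi}+\ip{r-p}{\bar\xi}
=\ip g{J^+\bar\xi}-\frac\delta{1-\delta}\ip r{\bar\xi}\le K_0|g|,
\]
where $K_0$ is a uniform bound on $|J^+\bar\xi|$. Altogether,
\begin{equation}\label{eq:cost}
\E_*\Gamma+\E\log\big(c_0\mu(S)\big)\le-\E\,\Psi\big(p^\delta(\theta)\big)-(t-K_0)\,\E|g(\theta)|+\frac{t^2}{\alpha^2\sigma^2}+K\eps .
\end{equation}
It remains to prove
\begin{equation}\label{eq:gibbs}
-\E\log Z^b(X)\le\E_*\Gamma+K/\alpha .
\end{equation}
If $N_b=\infty$, then $Z^b(X)=\int e^{-\Gamma(\omega,\cdot)}q(\omega,\cdot)\,dP$, and \eqref{eq:gibbs} is Jensen's inequality.

\medskip\noindent
\textbf{Finitely many agents.}
Let $T:=\alpha^{C+8}$. We claim that
\begin{equation}\label{eq:tail}
\Prob_*(q>T)\le K\alpha^{-4},\qquad\E_*\Gamma^2\le K\alpha^2 .
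\end{equation}
As $k_r\le1$, the event $q>T$ forces $\mu(S)^{-1}>\alpha^{C+7}$ or $\gamma_{\theta'}(X')/\gamma_{\theta'}(X'')>\alpha$. The first has probability at most $K\alpha^{-4}$ by \eqref{eq:mu} and Markov's inequality. For the second, outside an event of probability $K\alpha^{-4}$ we have $|\xi|\le K\log\alpha\le K\alpha\sigma$, and hence $|a|\le K$. Given such an $a$, the Gaussian ratio has fourth moment $e^{10|a|^2}\le K$ by \eqref{eq:ratio}, and Markov's inequality applies again. The bound on $\E_*\Gamma^2$ holds because $H(X'';X)$, $\log k_r(\xi)$ and \eqref{eq:ratio} have bounded second moments, while $\E(\log\mu(S))^2\le K\log^2\alpha$.

Return to $\omega\sim\widehat P$, and put $q_T:=q\,1_{\{q\le T\}}$ and $Q:=\int q_T(\omega,\cdot)\,d\widehat P$. Since $Z^b(X)\ge\int(q_Te^{-\Gamma})(\omega,\cdot)\,d\widehat P$, Jensen's inequality gives
\[
Q\log Z^b(X)\ge Q\log Q-\int(q_T\Gamma)(\omega,\cdot)\,d\widehat P .
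\]
Using $Q\log Q\ge Q-1$, we obtain
\begin{equation}\label{eq:finite}
-\log Z^b(X)\le\int(q_T\Gamma)(\omega,\cdot)\,d\widehat P+|1-Q|\big(1+|\log Z^b(X)|\big).
\end{equation}

The first term has expectation $N_b^{-2}\sum_{i,j}\E(q_T\Gamma)(\omega_i,\omega_j)$. By independence, this differs from $\iint q_T\Gamma\,dP\,dP$ only through the terms $i=j$. Since $|q_T\Gamma|\le T\alpha|H|+T\log T+1$, the difference is at most $KT\alpha/N_b$, and $T/N_b\le\alpha^{-4}$. Moreover, \eqref{eq:tail} and the Cauchy--Schwarz inequality give
\[
\Big|\iint q_T\Gamma\,dP\,dP-\E_*\Gamma\Big|\le\E_*\big[|\Gamma|1_{\{q>T\}}\big]\le K/\alpha .
\]

For the second term, condition on the chosen agent $i$ and on $\omega=\omega_i$. In $Q=N_b^{-1}\sum_jq_T(\omega,\omega_j)$, replace the second argument of the summand $j=i$ by an independent sample from $P_i$. This changes $Q$ by at most $T/N_b$. The new sum has mean $1-\epsilon(\omega)$, where $\epsilon(\omega):=\int(q-q_T)(\omega,\cdot)\,dP\in[0,1]$. Its variance is at most $N_b^{-1}\int q_T(\omega,\cdot)^2\,dP\le T/N_b$. As $\E\epsilon(\omega)^2\le\E\epsilon(\omega)=\Prob_*(q>T)$, we find $\E(1-Q)^2\le K\alpha^{-4}$. By \eqref{eq:logZ} and the Cauchy--Schwarz inequality, the second term of \eqref{eq:finite} has expectation at most $K/\alpha$. This proves \eqref{eq:gibbs}, and \eqref{eq:cost} completes the proof.
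\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $|y|>R$, the point $\Pi_Ry$ lies between $0$ and $y$, so $\Phi(\Pi_Ry)\le\Phi(y)$ by \ref{A2} and \ref{A4}. Jensen's inequality therefore gives
\begin{equation}\label{eq:jensen}
\E\Phi(\theta_{n+1})\le\E\Phi(X)+\lambda\,\E[\Phi(Y)-\Phi(X)].
\end{equation}
By \eqref{eq:taylor},
\[
\E\Phi(X)\le\E\Phi(\theta_n)+K(\eta+\sigma^2)\le\E\Phi(\theta_n)+K\eps\lambda/\alpha .
\]
Insert Propositions~\ref{prop:entropy} and~\ref{prop:free}, and remove the conditioning on $\mathcal F_n$. For all $t\in[0,\alpha\sigma]$ we obtain the descent inequality
\begin{equation}\label{eq:descent}
\frac\alpha\lambda\,\E\big[\Phi(\theta_{n+1})-\Phi(\theta_n)\big]\le\log\frac1{w_b}-\E\,\Psi\big(p^\delta(\theta_n)\big)-(t-K_0)\,\E|g(\theta_n)|+\frac{t^2}{\alpha^2\sigma^2}+K\eps .
\end{equation}
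Choose $\eps_0\le1/3$ so small that $\alpha\sigma\ge2K_0+2$. Since $\Phi$ is bounded on $B_R$, the average of the left-hand side over $n$ rounds is at least $-K\alpha/(\lambda n)$. The choice $t=\alpha\sigma$ now gives \eqref{eq:pareto}, and the choice $t=K_0+1$ gives \eqref{eq:weights}.

For \eqref{eq:mse}, note that $\nabla\Phi=g-J^\top(p-\one/C)$ because $J^\top\one=0$. Also, $\Psi(p^\delta)/C$ is the relative entropy of $\one/C$ with respect to $p^\delta$, so Pinsker's inequality gives $\Psi(p^\delta)\ge(1-\delta)^2|p-\one/C|^2$. As $g$ is bounded, strong convexity yields
\[
\Phi-\min\Phi\le K|\nabla\Phi|^2\le K\big(|g|+\Psi(p^\delta)\big)\quad\text{on }B_R .
\]
With $t=K_0+1$ and $e_n:=\E\Phi(\theta_n)-\min\Phi$, inequality \eqref{eq:descent} becomes
\[
e_{n+1}\le\Big(1-\frac\lambda{K\alpha}\Big)e_n+\frac\lambda\alpha\Big(\log\frac1{w_b}+K\eps\Big).
\]
Iterating, and using $\E|\theta_n-\theta_{\mathrm{bal}}|^2\le Ke_n$, proves \eqref{eq:mse}.
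\end{proof}

\section{A Ratchet Attack on the Personalized Criterion}\label{sec:attack}

We now show that the dependence on $w_m$ cannot be improved in order for a malicious minority. Consider the mean-field dynamics with
\begin{equation}\label{eq:example}
d=1,\quad C=2,\quad L_1(\theta)=\tfrac12(\theta-1)^2,\quad L_2(\theta)=\tfrac12(\theta+1)^2,\quad R=A=1,\quad\kappa=\eta=0 .
\end{equation}
Assumption~\ref{asm} holds, the Pareto set is $[-1,1]$, and $\theta_{\mathrm{bal}}=0$.

\begin{theorem}[An error floor that does not decrease with $\alpha$]\label{thm:attack}
There are absolute constants $c,K>0$ such that the following holds in the setting \eqref{eq:example} with $N_b=\infty$. For every $w_m\in(0,1)$, all parameters with $\eps\le1/3$, and every initial law on $[-1,1]$, there is an attack for which
\[
\liminf_{n\to\infty}\frac1n\sum_{j=0}^{n-1}\E|\theta_j-\theta_{\mathrm{bal}}|^2\ge c\,w_m-K\sqrt\eps .
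\]
\end{theorem}

In this example $p(\theta)=(\frac{1+\theta}2,\frac{1-\theta}2)$, so $\Psi(p^\delta(\theta))\ge(1-\delta)^2\theta^2$. For $w_m\le1/2$, the term $\log(1/w_b)$ is therefore of optimal order in both \eqref{eq:weights} and \eqref{eq:mse}.

The attack exploits that the criterion is local. The attackers concentrate on a benign subpopulation of mass proportional to $w_m$, among which they are no longer a small minority. They republish the models of this subpopulation with frequencies that follow a fine asymmetric sawtooth, and this produces a net drift.

\begin{proof}[Proof of Theorem~\ref{thm:attack}]
In this example $\alpha G(x+z/\alpha;x)=xz+|z|+z^2/(2\alpha)$.

\medskip\noindent
\textbf{The sawtooth.}
Let $\psi$ be continuous and $M$-periodic with $\psi(0)=1$, where $\log\psi$ has slope $1/2$ on $[0,M/3]$ and slope $-1/4$ on $[M/3,M]$. Then $1\le\psi\le\Omega:=e^{M/6}$. For $|x|\le1/2$ define
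\[
\mathcal D(x,s):=\frac{\int z\,e^{-xz-|z|}\psi(s+z)\,dz}{\int e^{-xz-|z|}\psi(s+z)\,dz},\qquad
\overline{\mathcal D}(x):=\frac1M\int_0^M\mathcal D(x,s)\,ds .
\]
For $|v|<1$, the density proportional to $e^{vz-|z|}$ has mean $2v/(1-v^2)$. Since $e^{-|z|/2}\le\psi(s+z)/\psi(s)\le e^{|z|/2}$, dominated convergence gives
\[
\lim_{M\to\infty}\overline{\mathcal D}(0)=\frac13\cdot\frac43-\frac23\cdot\frac8{15}=\frac4{45}.
\]
Fix $M$ with $\overline{\mathcal D}(0)>0$. The function $\mathcal D$ is bounded and Lipschitz in $x$, uniformly in $s$. Hence there are $x_0\in(0,1/8]$ and $c_1>0$ with $\overline{\mathcal D}\ge c_1$ on $[-2x_0,2x_0]$. Fix $\varphi\in\mathcal C^2(\R)$ with $1_{[-x_0,x_0]}\le\varphi'\le1_{[-2x_0,2x_0]}$.

\medskip\noindent
\textbf{The attack.}
In round $n$, let $f$ be the density of $X=X_n$ and let $\beta:=w_m/\Omega$. Choose $a_n$ such that $\mathcal A:=\{X\ge a_n\}$ has probability $\beta$. Put $W(y):=\psi(\alpha y)$ for $y\ge a_n$ and $W(y):=1$ otherwise, and let $\rho_n$ have density $Wf/\int Wf$. Since $W\ge1$ and $\int Wf\le1+w_m\le1/w_b$, we have $\rho_n\ge w_b\rho_n^b$. Thus $\rho_n^m:=(\rho_n-w_b\rho_n^b)/w_m$ is a probability measure, and this is the attack. Write $m(x):=m(x;\rho_n)$.

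\medskip\noindent
\textbf{Drift of the targeted agents.}
As a mixture of Gaussian densities of variance $\sigma^2\ge\alpha^{-2}$, the function $f$ satisfies
\begin{equation}\label{eq:f}
f\le\frac1\sigma,\qquad
\big\|f(\cdot+\tfrac z\alpha)-f\big\|_{L^1}\le\frac{|z|}{\alpha\sigma},\qquad
f(x+\tfrac z\alpha)+f(x-\tfrac z\alpha)\ge2e^{-z^2/2}f(x).
\end{equation}
We have $\alpha(m(x)-x)=I_1(x)/I_0(x)$, where
\[
I_j(x):=\int z^j\,e^{-xz-|z|-z^2/(2\alpha)}\,W(x+z/\alpha)\,\frac{f(x+z/\alpha)}{f(x)}\,dz .
\]
The last inequality in \eqref{eq:f} shows that $I_0\ge1/K$ on $[-3/2,3/2]$.

On $\mathcal A':=\mathcal A\cap\{|X|\le1/2\}$ we make three successive replacements in $I_j(X)$: the ratio of densities by $1$, the factor $e^{-z^2/(2\alpha)}$ by $1$, and $W(X+z/\alpha)$ by $\psi(\alpha X+z)$. The last one matters only if $X+z/\alpha<a_n\le X$, which has probability at most $|z|/(\alpha\sigma)$. By \eqref{eq:f}, the total error has expectation at most
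\[
\Omega\int|z|^je^{-|z|/2}\Big(\frac{2|z|}{\alpha\sigma}+\frac{z^2}{2\alpha}\Big)dz\le K\sqrt\eps .
\]
Since $I_0\ge1/K$ and $\mathcal D$ is bounded, it follows that
\[
\E\Big[\big|\alpha(m(X)-X)-\mathcal D(X,\alpha X)\big|\,1_{\mathcal A'}\Big]\le K\sqrt\eps .
\]
Extend $\varphi'(x)\mathcal D(x,s)$ by zero to $|x|>1/2$. Because $\varphi\circ\Pi_1=\varphi$, Taylor's formula gives
\begin{equation}\label{eq:drift}
\E\big[(\varphi(\theta_{n+1})-\varphi(X))1_{\mathcal A'}\big]\ge\frac\lambda\alpha\Big(\E\big[\varphi'(X)\mathcal D(X,\alpha X)1_{\mathcal A}\big]-K\sqrt\eps\Big).
\end{equation}
Write the expectation on the right as an integral against $f$, and substitute $x\mapsto x+s/\alpha$ with $s\in[0,M]$. By \eqref{eq:f} and the Lipschitz continuity of $\varphi'\mathcal D$ in $x$, it differs from $\E[\varphi'(X)\mathcal D(X,\alpha X+s)1_{\mathcal A}]$ by at most $K\sqrt\eps$. Averaging over $s$ shows that it is at least $c_1\E[\varphi'(X)1_{\mathcal A}]-K\sqrt\eps$.

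\medskip\noindent
\textbf{Agents with $|X|>1/2$.}
If $X<-1/2$, then $\varphi(X)=\min\varphi$, and $\varphi$ cannot decrease. The event $X>3/2$ has probability at most $4\sigma^2\le4\eps\lambda/\alpha$, and $\varphi$ is bounded. If $X\in(1/2,3/2]$, then
\[
\varphi(X)-\varphi(\theta_{n+1})\le\lambda\big(\tfrac14-m(X)\big)_+\le\lambda\int\big(\tfrac14-y\big)_+\,\pi_X^{\rho_n}(dy).
\]
For such $X$ and $y\le1/4$ we have $G(y;X)\ge L_1(y)-L_1(X)\ge\frac18+\frac34(\frac14-y)$. Also $\int e^{-\alpha G(y;X)}W(y)f(y)\,dy=f(X)I_0(X)/\alpha$. The last integral in the display is thus at most $K\alpha e^{-\alpha/8}/f(X)$. Its expectation over $\{X\in(1/2,3/2]\}$ is at most $K\alpha e^{-\alpha/8}\le K\eps/\alpha$. Together with \eqref{eq:drift}, this gives
\begin{equation}\label{eq:gain}
\E\big[(\varphi(\theta_{n+1})-\varphi(X))1_{\mathcal A}\big]\ge\frac\lambda\alpha\Big(c_1\E[\varphi'(X)1_{\mathcal A}]-K\sqrt\eps\Big).
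\end{equation}

\medskip\noindent
\textbf{Summation over the rounds.}
Let $\Lambda_n$ be the supremum of $\E[\varphi(\theta_n)U]$ over random variables $U\in[0,1]$ with $\E U=\beta$. By conditioning, it suffices to consider functions $U$ of $\theta_n$. For these, Taylor's formula and the monotonicity of $\varphi$ give
\[
\E[\varphi(\theta_n)U]-K\sigma^2\le\E[\varphi(X)U]\le\E[\varphi(X)1_{\mathcal A}] .
\]
Moreover $\Lambda_{n+1}\ge\E[\varphi(\theta_{n+1})1_{\mathcal A}]$, and
\[
\E[\varphi'(X)1_{\mathcal A}]\ge\beta-\Prob(|X|>x_0)\ge\beta-\frac{\E\theta_n^2+\sigma^2}{x_0^2}.
\]
As $\sigma^2\le\eps\lambda/\alpha$, inequality \eqref{eq:gain} yields
\[
\Lambda_{n+1}-\Lambda_n\ge\frac\lambda\alpha\Big(c_1\beta-\frac{c_1}{x_0^2}\,\E\theta_n^2-K\sqrt\eps\Big).
\]
The sequence $(\Lambda_n)$ is bounded, so averaging over the rounds proves the claim with $c=x_0^2/\Omega$.
\end{proof}

\section{Conclusions}\label{sec:concl}

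The personalized criterion of Fed\CBO{} was designed to reject poisoned models. In the regime \eqref{eq:eps} it also chooses the model, by moving the agents along the Pareto set towards the minimizer of the balanced risk. Per round, an arbitrary attack adds at most $\log(1/w_b)$ to the descent inequality \eqref{eq:descent}, which leads to the bound \eqref{eq:law} on the class weights. A large $\alpha$ restores Pareto optimality against any malicious fraction, but it does not remove an error of order $w_m$ in the choice between Pareto optimal models.

Our results do not cover agents with different empirical losses, attackers who send different models to different agents, or the small download budgets used in the experiments of \cite{source}. The required number of agents has an exponent that is independent of $d$ but grows with $C$. We do not claim that this exponent is optimal, nor that \eqref{eq:law} is sharp as $w_b\to0$.

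\end{document}
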